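\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,mathtools}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\begin{document}
\title{Composition and Collapse of Private Mechanisms with Bounded Pointwise Maximal Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study repeated releases of one secret through mechanisms whose pointwise maximal leakage is at most $\eps$ for every prior on $N$ symbols with minimum mass at least $c$. A single release can move the posterior out of this set of priors, so the known composition rule does not apply. We show that composition is governed by $\lambda=Nce^\eps$. If $\lambda\le1$, any $n$ adaptively chosen releases leak at most $(n+1)\eps$. If $\lambda>1$, the leakage stays nearly additive until $n$ is within about $1/\eps$ of $\lambda/(\lambda-1)$, and from that number on the secret can be disclosed completely. For $Nc\ge2/(1+e^\eps)$ we find the optimal composition bound in closed form for every $n$. The results extend to total variation balls of priors. As a consequence, mechanisms designed for a single prior can be made composable by post-processing, at a constant-factor loss in $\chi^2$-divergence at high privacy.
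\end{abstract}

\section{Introduction}
A locally private system hands the analyst a randomized version $Y$ of a secret $X$, produced by a Markov kernel $K$. The usual requirement is $\eps$-\emph{local differential privacy} (LDP) \cite{duchi,dwork}, which asks that
\[
K(y|x)\le e^\eps K(y|x')\quad\text{for all }x,x',y.
\]
Much of the practical value of LDP comes from \emph{composition}: if the same secret passes through $n$ such kernels, each chosen in view of the earlier outputs, the whole transcript satisfies $n\eps$-LDP.

Grosse, Saeidian, Oechtering and Skoglund \cite{source} recently proposed a relaxation of LDP based on \emph{pointwise maximal leakage} (PML) \cite{pml}. A kernel on $N$ input symbols satisfies $(\eps,c)$-PML if no outcome leaks more than $\eps$ under any prior with minimum mass at least $c$. The limit $c\to0$ is LDP, while $c=1/N$ leaves only the uniform prior. They show that the Dobrushin coefficient of such a kernel obeys
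\begin{equation}\label{eq:dobrushin}
\eta_{\TV}(K)\le\min\Big\{\frac{e^\eps-1}{e^\eps(1-Nc)+1},\,1\Big\}.
\end{equation}

We ask how much of composition survives this relaxation. Something is certainly lost. Up to relabeling, the motivating kernel in \cite{source} is
\begin{equation}\label{eq:exclusion}
K=\frac13\begin{bmatrix}0&1&1&1\\1&0&1&1\\1&1&0&1\\1&1&1&0\end{bmatrix},
\end{equation}
which names a random symbol different from $X$. Its $N$-ary version satisfies $(\log\frac N{N-1},\frac1N)$-PML. The parameters of $N-1$ releases add up to less than one, yet these releases can exclude every wrong symbol and leak $\log N$. Leakage is thus additive at one end of the range of $c$ and far from additive at the other. We determine where, and how, the change takes place.

\subsection{Contributions}
Let $\lambda=Nce^\eps$. For $\lambda\le1$ we prove that privacy parameters add, up to a single surcharge of at most $\lambda\eps$ that does not grow with the number of releases. For $\lambda>1$ we prove that a composition bound depending only on $\eps$, $Nc$ and $n$ exists if and only if $n<\lambda/(\lambda-1)$. We find the best such bound exactly when $Nc\ge2/(1+e^\eps)$ or $n=2$, and give two-sided estimates otherwise. We then transfer the results to total variation balls and apply them to mechanism design. Proofs of the lemmas and of Proposition~\ref{prop:ball} are in the appendices.

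\section{Preliminaries}
All alphabets are finite, $\mathcal X=[N]=\{1,\dots,N\}$ with $N\ge2$, and logarithms are natural. We write $U$ for the uniform distribution on $\mathcal X$, $\delta_x$ for a point mass, $K\circ P$ for the output distribution of $K$ under the prior $P$, and $y^n=(y_1,\dots,y_n)$. The binary relative entropy is $d(\cdot\|\cdot)$, and $(z)_+=\max\{z,0\}$.

\subsection{Pointwise Maximal Leakage}
For a prior $P$ of full support, the PML of an outcome $y$ of positive probability is \cite{pml}
\[
\ell_{K\times P}(X\to y)=\log\frac{\max_xK(y|x)}{(K\circ P)(y)}.
\]
It is the logarithm of the largest factor by which observing $y$ can raise an adversary's expected gain. For a set $\mathcal P$ of such priors, the \emph{leakage capacity} \cite{empirical} is
\[
C(K,\mathcal P)=\sup_{P\in\mathcal P}\max_y\,\ell_{K\times P}(X\to y).
\]

\begin{definition}[{\cite{source}}]
Let $0<c\le1/N$ and $\mathcal Q_{\mathcal X}(c)=\{P:\min_xP(x)\ge c\}$. A kernel $K$ satisfies \emph{$(\eps,c)$-PML}, written $K\in\mathcal M(\eps,c)$, if $C(K,\mathcal Q_{\mathcal X}(c))\le\eps$.
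\end{definition}

We assume $\eps>0$ and abbreviate
\[
\alpha=Nc,\quad\beta=1-\alpha,\quad p=1-e^{-\eps},\quad\lambda=\alpha e^\eps.
\]
Note that $\lambda\le1$ if and only if $p\le\beta$. For $\mu$ of full support, let $\mathcal N_\alpha(\mu)=\{P:P\ge\alpha\mu\}$ be its contamination neighborhood \cite{huber}. Then $\mathcal Q_{\mathcal X}(c)=\mathcal N_\alpha(U)$, and every function $k$ on $\mathcal X$ satisfies
\begin{equation}\label{eq:lowerexp}
\min_{P\in\mathcal N_\alpha(\mu)}\E_P[k]=\alpha\E_\mu[k]+\beta\min_xk(x).
\end{equation}

\subsection{Adaptive Composition}
An \emph{$n$-fold adaptive composition} is a kernel of the form
\[
K^{(n)}(y^n|x)=\prod_{i=1}^nK_i(y_i|x,y^{i-1}).
\]
We call the kernels $K_i(\cdot|\cdot,y^{i-1})$ its \emph{components}. Every component acts on the original secret. The composition is \emph{non-adaptive} if the components do not depend on the history.

\subsection{Related Work}
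Optimal composition for differential privacy is due to Kairouz et al.\ \cite{kovcomp}. For PML, Saeidian et al.\ \cite{pml} prove the chain rule
\[
\ell(X\to y_1,y_2)\le\ell(X\to y_1)+\ell(X\to y_2\mid y_1),
\]
whose last term is computed under the posterior given $y_1$. That posterior need not lie in $\mathcal Q_{\mathcal X}(c)$, so an $(\eps,c)$-PML guarantee does not bound this term by $\eps$. When PML implies LDP \cite{density,journal}, one can convert and then compose. This charges the LDP parameter for every release, which can be arbitrarily larger than $\eps$. The extended version \cite{journal} of \cite{source} also studies repeated post-processing, where each kernel acts on the previous output. To our knowledge, the cost of repeated $(\eps,c)$-PML releases of one secret has not been determined.

Maximal leakage \cite{issa}, which equals $\log\E[e^{\ell}]$, composes additively \cite{esposito}. By Markov's inequality, the leakage of $n$ releases therefore exceeds $n\eps+\log(1/\delta)$ with probability at most $\delta$. Our subject is the guarantee for \emph{every} outcome, as $(\eps,c)$-PML requires.

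The closest work in spirit is that of Bai et al.\ \cite{bai} on Pufferfish privacy, from which we borrow the word \emph{collapse}. They exhibit mechanisms that reveal the secret when rerun, and show that linear composition requires inequalities between a likelihood and a weighted geometric mean of likelihoods. Our inequality \eqref{eq:geometric} is of that kind. Here it follows from the privacy definition itself when $\lambda\le1$. Our reduction to two-valued columns is modeled on the staircase mechanisms of \cite{kovext}.

\section{Composition with Bounded PML}
On a fixed alphabet no kernel leaks more than $\log(1/c)$, the value for complete disclosure. We look for the best bound that, like \eqref{eq:dobrushin}, involves $N$ and $c$ only through their product.

\begin{definition}
For $\alpha\in(0,1]$, the \emph{optimal composition bound} is
\[
L_n(\eps,\alpha)\coloneqq\sup_{N\ge2}\ \sup_{K^{(n)}}\ C\big(K^{(n)},\mathcal Q_{\mathcal X}(\alpha/N)\big),
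\]
where $K^{(n)}$ ranges over all $n$-fold adaptive compositions with components in $\mathcal M(\eps,\alpha/N)$.
\end{definition}

We first turn this into an extremal problem about events. For $g\ge0$ let
\begin{equation}\label{eq:psi}
\psi(g)=\psi_\eps(g)\coloneqq\Big(1-\frac{pg}{\alpha+\beta g}\Big)_+.
\end{equation}
This function is convex and nonincreasing, with $\psi(0)=1$ and $\psi(1)=e^{-\eps}$. Given events $T_1,\dots,T_n$ of probabilities $t_i>0$ in a finite probability space, put $m_i=\psi(1/t_i)$ and
\begin{equation}\label{eq:V}
W\coloneqq\prod_{i:\,T_i\text{ occurs}}m_i,\qquad V\coloneqq\alpha\E[W]+\beta\prod_{i=1}^nm_i.
\end{equation}
One may think of $T_i$ as the set of inputs that the $i$th output makes less likely. Then $m_i$ is the smallest factor by which the privacy constraint allows their likelihood to be multiplied.

\begin{lemma}\label{lem:reduction}
Fix an outcome $y^n$ of an adaptive composition. Suppose that the $i$th component along $y^n$ has leakage capacity at most $\eps_i>0$ on $\mathcal N_\alpha(\mu)$. Then there are events $T_1,\dots,T_n$ such that, with $m_i=\psi_{\eps_i}(1/t_i)$ in \eqref{eq:V},
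\[
\ell_{K^{(n)}\times P}(X\to y^n)\le-\log V\quad\text{for all }P\in\mathcal N_\alpha(\mu).
\]
\end{lemma}

\begin{lemma}\label{lem:variational}
We have $e^{-L_n(\eps,\alpha)}=\inf V$, the infimum being over all events $T_1,\dots,T_n$ as above. It is approached as $N\to\infty$ by non-adaptive compositions of binary-output kernels.
\end{lemma}

Define the \emph{collapse point}
\[
n^\star\coloneqq\begin{cases}\lambda/(\lambda-1),&\lambda>1,\\ \infty,&\lambda\le1.\end{cases}
\]
We can now state our main result.

\begin{theorem}\label{thm:main}
Let $\eps>0$, $\alpha\in(0,1]$ and $n\ge1$. If $n\ge n^\star$, then $L_n(\eps,\alpha)=\infty$. If $n<n^\star$, then
\begin{equation}\label{eq:main}
n\eps\le L_n(\eps,\alpha)\le(n+1)\eps+\log\frac1{1-e^{-(n^\star-n)\eps}},
\end{equation}
where the last term is zero for $n^\star=\infty$. Moreover, if $\alpha\ge2/(1+e^\eps)$ or $n=2$, then
\begin{equation}\label{eq:exact}
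L_n(\eps,\alpha)=-\log\big(\alpha\,\psi(n)+\beta\,\psi(n)^n\big).
\end{equation}
\end{theorem}

The lower bound in \eqref{eq:main} follows from Lemma~\ref{lem:variational} with all $t_i=1$. We prove the other claims in three steps.

The first step treats $\lambda\le1$. Here the parameters may differ between releases, and may themselves be chosen adaptively, as in the privacy filters of \cite{filters}. Put
\[
\eps_{\mathrm L}\coloneqq\log\frac{\beta}{\beta-p}=\log\frac{\beta e^\eps}{1-\lambda},\qquad\theta\coloneqq\frac\eps{\eps_{\mathrm L}},
\]
with $\eps_{\mathrm L}=\infty$ and $\theta=0$ at $\lambda=1$. By \eqref{eq:lowerexp}, $\eps_{\mathrm L}$ is the best LDP parameter that $(\eps,\alpha/N)$-PML implies for all $N$.

\begin{theorem}\label{thm:sub}
Let $\lambda\le1$. Suppose that the $i$th component satisfies $(\eps_i,c)$-PML, where $\eps_i\in(0,\eps]$ may depend on $y^{i-1}$. Then for every outcome $y^n$ and every $P\in\mathcal Q_{\mathcal X}(c)$,
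\[
\ell_{K^{(n)}\times P}(X\to y^n)\le\sum_{i=1}^n\eps_i+d(\theta\|\beta),
\]
and $d(\theta\|\beta)\le\lambda\eps\le\eps$.
\end{theorem}
\begin{IEEEproof}
As a function of $\eps$, the quantity $\eps_{\mathrm L}$ vanishes at zero and has the increasing derivative $1/(1-\alpha e^\eps)$. Hence $\theta=\theta(\eps)$ is nonincreasing and $1-\lambda\le\theta\le\beta$. This gives
\[
d(\theta\|\beta)\le d(1-\lambda\|\beta)=\lambda\eps+(1-\lambda)\log\frac{1-\lambda}\beta\le\lambda\eps.
\]

Take the events from Lemma~\ref{lem:reduction} and let $p_i=1-e^{-\eps_i}\le\beta$. For $t\in(0,1]$ and $w=\alpha t+\beta$ we have $\psi_{\eps_i}(1/t)=(w-p_i)/w$, so
\[
F_i(t)\coloneqq\frac{\eps_i}{-\log\psi_{\eps_i}(1/t)}=\frac{\eps_i}{p_i}\int_0^1w^s(w-p_i)^{1-s}\,ds.
\]
Weighted geometric means are concave, so $F_i$ is concave in $t$. Since $F_i(1)=1$ and $F_i(0^+)=\theta(\eps_i)\ge\theta$, we get $F_i(t)\ge\theta+(1-\theta)t$. At $t=t_i$ this says
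\begin{equation}\label{eq:geometric}
m_i^{\theta+(1-\theta)t_i}\ge e^{-\eps_i}.
\end{equation}
Let $A=\prod_im_i^{t_i}$ and $B=\prod_im_i$. Jensen's inequality gives $\E[W]\ge e^{\E[\log W]}=A$. By the arithmetic--geometric mean inequality with weights $1-\theta$ and $\theta$,
\[
V\ge\alpha A+\beta B\ge e^{-d(\theta\|\beta)}A^{1-\theta}B^\theta.
\]
Finally, $A^{1-\theta}B^\theta\ge e^{-\sum_i\eps_i}$ by \eqref{eq:geometric}.
\end{IEEEproof}

The second step treats $\lambda>1$. By \eqref{eq:lowerexp}, this is exactly the range in which, for large $N$, an outcome can rule out some inputs. With $\tau=1/n^\star=(p-\beta)/\alpha$ and $b=\beta/\alpha$, we may write
\begin{equation}\label{eq:mobius}
\psi(g)=\frac{(1-\tau g)_+}{1+bg}.
\end{equation}
The key is to bound $W$ in terms of the single random variable
\[
G\coloneqq\sum_{i=1}^n\frac{\mathbf 1_{T_i}}{t_i},
\]
whose mean is $n$ however the events are arranged.

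\begin{lemma}\label{lem:pointwise}
If $\lambda>1$, then at every sample point
\[
W\ge\min\{e^{-\eps G},\psi(G)\}\ge e^{-\eps G}-e^{-\eps n^\star}.
\]
\end{lemma}

The lower convex envelope of $\min\{e^{-\eps g},\psi(g)\}$ at $g=n$ is
\[
\Lambda(n)\coloneqq\inf\big\{\rho e^{-\eps u}+(1-\rho)\psi(v)\big\},
\]
where $0<\rho<1$, $u,v\ge0$ and $\rho u+(1-\rho)v=n$. It determines $e^{-L_n}$ to within $4\eps$, uniformly in $n$ and $\alpha$.

\begin{theorem}\label{thm:super}
Let $\lambda>1$. Then
\begin{gather}
e^{-L_n(\eps,\alpha)}\ge\alpha\big(e^{-n\eps}-e^{-n^\star\eps}\big),\label{eq:explicit}\\
\alpha\Lambda(n)\le e^{-L_n(\eps,\alpha)}\le\Lambda(n)+4\eps.\label{eq:envelope}
\end{gather}
If $n\ge n^\star$ and $n$ divides $N$, some non-adaptive composition of $n$ kernels in $\mathcal M(\eps,c)$ has an outcome that identifies $X$ and leaks $\log(1/c)$.
\end{theorem}
\begin{IEEEproof}
We have $V\ge\alpha\E[W]$, so Lemmas~\ref{lem:variational} and~\ref{lem:pointwise} and Jensen's inequality give \eqref{eq:explicit}. Applying Jensen's inequality separately on the event $\{e^{-\eps G}\le\psi(G)\}$ and on its complement gives $\E[W]\ge\Lambda(n)$. (If one of the two is null, take $u=v=n$ and let $\rho$ tend to $0$ or $1$.) This is the left side of \eqref{eq:envelope}.

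For the right side, fix feasible $\rho,u,v$ and let $j=\lceil\rho u\rceil\le n$. Let $T_1=\dots=T_j$ be one event of probability $\rho$, and let the other $n-j$ events split its complement evenly. Then
\[
\E[W]=\rho\,\psi(1/\rho)^j+(1-\rho)\,\psi\Big(\frac{n-j}{1-\rho}\Big).
\]
Since $\psi$ is $(p/\alpha)$-Lipschitz, the second term is at most $(1-\rho)\psi(v)+p/\alpha$. For the first term, let $\kappa=\frac p\eps\cdot\frac\rho{\alpha\rho+\beta}$. Both factors lie in $(0,1]$, and
\[
1-\kappa\le\Big(1-\frac p\eps\Big)+\frac{\beta(1-\rho)}{\alpha\rho+\beta}\le\frac\eps2+\frac\beta\rho.
\]
From $\psi(1/\rho)\le e^{-p/(\alpha\rho+\beta)}$ and $z^\kappa\le\kappa z+1-\kappa$ we obtain
\[
\psi(1/\rho)^j\le e^{-\kappa\eps u}\le e^{-\eps u}+1-\kappa.
\]
Therefore
\[
V\le\alpha\E[W]+\beta\le\rho e^{-\eps u}+(1-\rho)\psi(v)+\tfrac\eps2+p+2\beta,
\]
and \eqref{eq:envelope} follows because $\beta<p<\eps$.

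For the last claim, split $[N]$ into $n$ equal blocks $B_i$. Let $K_i$ be binary, with $K_i(1|x)=0$ for $x\in B_i\setminus\{1\}$ and $K_i(1|x)=p$ otherwise. The outcome $0$ leaks at most $\eps$ because $K_i(0|x)\in[e^{-\eps},1]$. So does the outcome $1$, because every $P\in\mathcal Q_{\mathcal X}(c)$ has
\[
P([N]\setminus B_i)\ge\alpha(1-1/n)\ge\alpha(1-1/n^\star)=e^{-\eps}.
\]
The outcome $(1,\dots,1)$ is possible only for $x=1$, and it leaks $\log(1/c)$ when $P(1)=c$.
\end{IEEEproof}

The third step identifies cases in which it is optimal for the $n$ releases to suppress disjoint sets of equal size.

\begin{theorem}\label{thm:exact}
If $\alpha\ge2/(1+e^\eps)$ or $n=2$, then $V$ is minimized by a partition into $n$ equiprobable events, and \eqref{eq:exact} holds.
\end{theorem}
\begin{IEEEproof}
Such a partition has $V=\alpha\psi(n)+\beta\psi(n)^n$. This is zero for $n\ge n^\star$, so assume $n<n^\star$. Write
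\[
h(t)\coloneqq1-\psi(1/t)=\min\Big\{1,\frac p{\alpha t+\beta}\Big\}.
\]

Suppose first that $\alpha\ge2/(1+e^\eps)$. Then $\lambda>1$, and the assumption is equivalent to $\tau(1+2b)\ge b$. For $x,y\ge1$ with $x+y\le n^\star$, \eqref{eq:mobius} gives
\[
\psi(x)\psi(y)-\psi(x+y)=\frac{xy(\tau+b)\big(\tau-b+\tau b(x+y)\big)}{(1+bx)(1+by)(1+bx+by)},
\]
which is nonnegative since $x+y\ge2$. For $x+y>n^\star$ we have $\psi(x+y)=0$. By induction, $W\ge\psi(G)$.

\emph{Reduction to disjoint events.} If $\sum_it_i\le1$, put $s_i=t_i$ and $\phi=\psi$. Otherwise choose $s$ so that the numbers $s_i=\min\{t_i,s\}$ sum to one, and obtain $\phi$ by replacing $\psi$ on $[0,1/s]$ with a supporting line at $1/s$. In both cases $\phi\le\psi$ is convex, so $\phi-\phi(0)$ is superadditive. Hence
\begin{align*}
\E[W]\ge\E[\phi(G)]&\ge\phi(0)+\sum_it_i\big(\phi(1/t_i)-\phi(0)\big)\\
&=\phi(0)+\sum_is_i\big(\psi(1/s_i)-\phi(0)\big)\\
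&=1-\sum_is_ih(s_i).
\end{align*}
The first equality uses that $\phi$ is affine on $[0,1/s_i]$ whenever $s_i\ne t_i$. The second uses that $\phi(0)=1$ or $\sum_is_i=1$. Since $m_i\ge\psi(1/s_i)$, we conclude that
\begin{equation}\label{eq:disjoint}
V\ge\alpha-\alpha\sum_is_ih(s_i)+\beta\prod_i\big(1-h(s_i)\big),
\end{equation}
where $\sum_is_i\le1$.

\emph{Reduction to equal sizes.} We may assume that all $s_i\ge\tau$ in \eqref{eq:disjoint}. Indeed, raise every $s_i<\tau$ to $\tau$, and restore $\sum_is_i\le1$ by lowering the others by at most the same total, but not below $\tau$. This is possible because $n\tau<1$. The product is zero before and after the change. The sum $\sum_is_ih(s_i)$ does not decrease, because $th(t)$ is $1$-Lipschitz and equals $t$ for $t\le\tau$.

Now $h_i=h(s_i)$ satisfies $\alpha s_ih_i=p-\beta h_i$. So \eqref{eq:disjoint} reads $V\ge\alpha-np+\beta H$, where
\[
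H=\sum_ih_i+\prod_i(1-h_i),\qquad\sum_i\frac p{h_i}\le\alpha+n\beta.
\]
The function $H$ is nondecreasing in each $h_i\in(0,1]$. As a function of two coordinates, it equals $(1-R)(h_i+h_j)+Rh_ih_j$ plus a constant, for some $R\in[0,1]$. Replacing $h_i$ and $h_j$ by their harmonic mean increases neither their sum nor their product, so it does not increase $H$. Doing this repeatedly to the largest and smallest coordinates drives all of them to the harmonic mean of $h_1,\dots,h_n$. That mean is at least $\bar h=np/(\alpha+n\beta)=1-\psi(n)$. Thus
\[
V\ge\alpha-np+\beta n\bar h+\beta(1-\bar h)^n=\alpha\psi(n)+\beta\psi(n)^n.
\]

Finally, let $n=2$ and let $\alpha$ be arbitrary. Put $w_i=\alpha t_i+\beta$ and $w=\alpha\mathbb P(T_1\cap T_2)+\beta$. Expanding \eqref{eq:V},
\[
V=1-h(t_1)w_1-h(t_2)w_2+h(t_1)h(t_2)w.
\]
From $w_1+w_2\le1+w$ we get $w_1w_2\le(1+w)^2/4$. As $w\ge\beta$ and $4w/(1+w)^2$ increases on $[0,1]$, this gives $w\ge\gamma w_1w_2$ with $\gamma=4\beta/(1+\beta)^2\le1$. The expression $1-z_1-z_2+\gamma z_1z_2$ is nonincreasing in each $z_i\in[0,1]$, and $h(t_i)w_i\le p$. Hence $V\ge1-2p+\gamma p^2$. Since $2<n^\star$, two complementary events of probability $1/2$ attain this value.
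\end{IEEEproof}

Theorem~\ref{thm:main} now follows. The upper bound in \eqref{eq:main} is Theorem~\ref{thm:sub} for $\lambda\le1$. For $\lambda>1$ it follows from \eqref{eq:explicit} and $\alpha>e^{-\eps}$. For $n\ge n^\star$, the leakage $\log(N/\alpha)$ in Theorem~\ref{thm:super} is unbounded in $N$. We do not know the exact value of $L_n$ when $3\le n<n^\star$ and $\alpha<2/(1+e^\eps)$.

\begin{remark}
As $c\to0$, the surcharge in Theorem~\ref{thm:sub} vanishes and we recover the composition rule of LDP. At $c=1/N$, \eqref{eq:exact} becomes $L_n=-\log(1-n/n^\star)$, so the last term in \eqref{eq:main} cannot be dropped. Also, $n^\star\le2$ if and only if $\eps\ge\log(2/(Nc))$. The threshold at which \eqref{eq:dobrushin} reaches one is therefore the threshold at which two releases can disclose the secret.
\end{remark}

\begin{remark}
Some surcharge is needed for every $\alpha>0$. For $\lambda<2$, \eqref{eq:exact} gives
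\[
L_2(\eps,\alpha)=2\eps-\log\bigg(1-\Big(\frac{\alpha(e^\eps-1)}{2-\alpha}\Big)^2\bigg)>2\eps.
\]
The surcharge in Theorem~\ref{thm:sub} can also be sharp to leading order. For fixed $\alpha<1$ and $\eps\to0$ we have $\theta=\beta-\alpha\eps/2+O(\eps^2)$, so $d(\theta\|\beta)\sim\alpha\eps^2/(8\beta)$. Conversely, let $T_i$ be the event that a uniformly random $j$-element subset of $[n]$ misses $i$. Then $V=\alpha m^{n-j}+\beta m^n$ with $m=e^{-\eps}(n-\lambda j)/(n-\alpha j)$, and so
\begin{align*}
\liminf_{n\to\infty}\,(L_n-n\eps)&\ge j(\lambda-\alpha)-\log(\beta+\alpha e^{j\eps})\\
&=\tfrac12\alpha j(1-\beta j)\eps^2+O(\eps^3).
\end{align*}
This matches $\alpha\eps^2/(8\beta)$ whenever $j=1/(2\beta)$ is an integer.
\end{remark}

\begin{example}[The two sides of the threshold]
Let $\eps=0.1$. If $Nc=0.9$, then $\lambda<1$, and by Theorem~\ref{thm:sub} any $n$ releases leak at most $0.1n+0.033$. Converting to LDP gives only $n\eps_{\mathrm L}\approx3.03n$. If $Nc=0.96$, then $n^\star\approx17.4$, and \eqref{eq:exact} gives $L_{10}\approx1.24$, $L_{17}\approx4.34$ and $L_{18}=\infty$.
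\end{example}

\section{Extension to Total Variation Balls}
When the prior is estimated from data, the natural set of priors is a ball around the estimate \cite{empirical}. For $\hat P$ of full support and $0\le\beta<1$, let
\[
\mathcal B_\beta(\hat P)\coloneqq\{P\text{ of full support}:\TV(P\|\hat P)\le\beta\}.
\]
Such a ball is a union of contamination neighborhoods, and it has exactly the same optimal composition bound.

\begin{proposition}\label{prop:ball}
If every component of $K^{(n)}$ has leakage capacity at most $\eps$ on $\mathcal B_\beta(\hat P)$, then
\[
C\big(K^{(n)},\mathcal B_\beta(\hat P)\big)\le L_n(\eps,1-\beta).
\]
No smaller bound holds for all $N$ and $\hat P$.
\end{proposition}

Combining this with Theorem~\ref{thm:main} shows how much robustness to the prior is needed for composition.

\begin{corollary}[Critical radius]\label{cor:radius}
If $\beta\ge1-e^{-\eps}$, then $n$ adaptive releases that each leak at most $\eps$ on $\mathcal B_\beta(\hat P)$ together leak at most $(n+1)\eps$ on it. If $\beta<1-e^{-\eps}$, no bound independent of $N$ and $\hat P$ exists once $n\ge(1-\beta)/(1-e^{-\eps}-\beta)$.
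\end{corollary}

The critical radius is smaller than $\eps$, and a mechanism designed for a single prior can always be adjusted to reach it. Given $K$, let $M(y)=\max_xK(y|x)$ and $\sigma=\sum_yM(y)$, and put
\[
\widetilde K(y|x)\coloneqq\frac{K(y|x)+M(y)}{1+\sigma}.
\]
This is a post-processing of $K$: keep the output with probability $1/(1+\sigma)$, and otherwise redraw it from $M/\sigma$.

\begin{corollary}[Composable mechanisms]\label{cor:design}
Suppose that $K$ leaks at most $\eps$ under one prior $\mu$ of full support. Then for every $P$,
\[
\chi^2(\widetilde K\circ P\|\widetilde K\circ\mu)\ge\frac{\chi^2(K\circ P\|K\circ\mu)}{(1+e^\eps)^2}.
\]
Any adaptive composition of $n$ such kernels $\widetilde K$, all with the same $\mu$, leaks at most $(n+1)\eps$ under every prior in $\mathcal B_p(\mu)$.
\end{corollary}
\begin{IEEEproof}
By assumption $M\le e^\eps(K\circ\mu)$, so $\sigma\le e^\eps$. The divergence on the left equals
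\[
\frac1{1+\sigma}\sum_y\frac{\big((K\circ P)(y)-(K\circ\mu)(y)\big)^2}{(K\circ\mu)(y)+M(y)},
\]
which gives the first claim. Next fix $y$ and let $k=K(y|\cdot)/M(y)$. The column $\widetilde K(y|\cdot)$, divided by its maximum, is $(1+k)/2$. For $P\in\mathcal B_p(\mu)$ we have $\E_P[k]\ge\E_\mu[k]-p\ge1-2p$, so $\E_P[(1+k)/2]\ge e^{-\eps}$. Thus $C(\widetilde K,\mathcal B_p(\mu))\le\eps$, and Corollary~\ref{cor:radius} applies.
\end{IEEEproof}

\begin{example}[Excluding a symbol]
For the $N$-ary version of \eqref{eq:exclusion}, $\widetilde K$ has diagonal entries $1/(2N-1)$ and off-diagonal entries $2/(2N-1)$. Its LDP parameter is $\log2$, so LDP accounting charges $n\log2$ for $n$ releases. Corollary~\ref{cor:design} bounds their leakage by $(n+1)/(N-1)$ for every prior within total variation distance $1/N$ of uniform. In particular, $N-1$ releases leak at most $N/(N-1)$, where the original kernel could leak $\log N$.
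\end{example}

\appendices
\onecolumn

\section{Proof of Lemma~\ref{lem:reduction}}
Normalize the columns used along $y^n$ by setting
\[
k_i(x)=\frac{K_i(y_i|x,y^{i-1})}{\max_{x'}K_i(y_i|x',y^{i-1})},\qquad a_i=\min_xk_i(x).
\]
By \eqref{eq:lowerexp}, the privacy assumption gives $\alpha\E_\mu[k_i]+\beta a_i\ge e^{-\eps_i}$.

Draw $Z\sim\mu$. Given $Z$, let $T_1,\dots,T_n$ be independent events with
\[
\mathbb P(T_i\mid Z)=\frac{1-k_i(Z)}{1-a_i},
\]
where the ratio is read as one if $a_i=1$. Then $t_i>0$, because $\mu$ has full support. Let $\xi_i$ equal $a_i$ on $T_i$ and $1$ elsewhere. We have $\E[\xi_i\mid Z]=k_i(Z)$, and hence $\E_\mu[k_i]=1-(1-a_i)t_i$. The privacy assumption becomes
\[
(1-a_i)(\alpha t_i+\beta)\le1-e^{-\eps_i}.
\]
Since $a_i\ge0$, this gives $a_i\ge\psi_{\eps_i}(1/t_i)=m_i$. By conditional independence,
\[
\E_\mu\Big[\prod_ik_i\Big]=\E\Big[\prod_i\xi_i\Big]\ge\E[W].
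\]
For $P\in\mathcal N_\alpha(\mu)$, we use $\max_x\prod_ik_i(x)\le1$ and then \eqref{eq:lowerexp} to obtain
\[
e^{-\ell_{K^{(n)}\times P}(X\to y^n)}=\frac{\E_P[\prod_ik_i]}{\max_x\prod_ik_i(x)}\ge\alpha\E_\mu\Big[\prod_ik_i\Big]+\beta\prod_ia_i\ge V.
\]
This proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:variational}}\label{app:variational}
Lemma~\ref{lem:reduction} with $\mu=U$ gives $e^{-L_n}\ge\inf V$. For the converse, fix events $T_1,\dots,T_n$. Since $m_i\le\psi(1)<1$, we can choose $a_i\in(m_i,1)$, and then $(1-a_i)(\alpha t_i+\beta)<p$.

For each $N$, choose sets $S_1,\dots,S_n\subseteq[N]$ such that the symbol $1$ lies in none of them and the symbol $2$ lies in all of them. Do this so that the joint law of their indicators under $U$ converges to that of the $T_i$ as $N\to\infty$. Let $k_i$ equal $a_i$ on $S_i$ and $1$ elsewhere, and define the binary kernels
\[
K_i(1|x)=p\,k_i(x),\qquad K_i(0|x)=1-p\,k_i(x).
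\]
The outcome $0$ leaks at most $\eps$ under every prior, because $K_i(0|x)\in[e^{-\eps},1]$. Every $P\in\mathcal Q_{\mathcal X}(\alpha/N)$ satisfies
\begin{equation}\label{eq:mass}
P(S_i)\le\alpha U(S_i)+\beta.
\end{equation}
For large $N$ this gives $\E_P[k_i]=1-(1-a_i)P(S_i)\ge e^{-\eps}$, so the outcome $1$ also leaks at most $\eps$. Hence $K_i\in\mathcal M(\eps,\alpha/N)$.

Compose these kernels non-adaptively, and consider the outcome $(1,\dots,1)$ under the prior $\alpha U+\beta\delta_2$. Since $\prod_ik_i(1)=1$, its leakage $\ell$ satisfies
\[
e^{-\ell}=\alpha\E_U\Big[\prod_ik_i\Big]+\beta\prod_ia_i.
\]
The right side tends to $V$ when we let $N\to\infty$ and then $a_i\downarrow m_i$. \qed

\section{Proof of Lemma~\ref{lem:pointwise}}
Both inequalities rest on the following elementary fact.

\begin{lemma}\label{lem:shape}
Let $r>0$, $b\ge0$, $g\ge1$, and let $D(x)=A+Bx-(1+bx)e^{-rx}$ with $A,B\in\mathbb R$. If $D(1)\ge D(0)\ge0$ and $D(g)\ge0$, then $D\ge0$ on $[1,g]$.
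\end{lemma}
\begin{proof}
We have $D''(x)=re^{-rx}\big(2b-r(1+bx)\big)$. So there is $x_0\ge0$ such that $D$ is convex on $[0,x_0]$ and concave on $[x_0,\infty)$. If $x_0>1$, convexity and $D(1)\ge D(0)$ make $D$ nondecreasing on $[1,x_0]$. In either case $D\ge0$ on $[1,x_1]$, where $x_1=\max\{1,x_0\}$. If $g>x_1$, then $D$ is concave on $[x_1,g]$ and nonnegative at both ends.
\end{proof}

Each $1/t_i$ is at least one, so $G\in\{0\}\cup[1,\infty)$. If $G=0$, then $W=1$ and both inequalities hold. If $G\ge n^\star$, then $\psi(G)=0\ge e^{-\eps G}-e^{-\eps n^\star}$, and again both hold. Assume therefore that $1\le G<n^\star$.

Define $r\ge\eps$ by $e^{-rG}=\min\{e^{-\eps G},\psi(G)\}$, and let
\[
D(x)=1-\tau x-(1+bx)e^{-rx}.
\]
By \eqref{eq:mobius}, $D(x)=(1+bx)\big(\psi(x)-e^{-rx}\big)$ on $[0,n^\star]$. Thus $D(0)=0$, $D(1)\ge0$ and $D(G)\ge0$, and Lemma~\ref{lem:shape} gives $\psi(x)\ge e^{-rx}$ on $[1,G]$. Every event $T_i$ that occurs has $1/t_i\in[1,G]$, so
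\[
W=\prod_{i:\,T_i\text{ occurs}}\psi(1/t_i)\ge\prod_{i:\,T_i\text{ occurs}}e^{-r/t_i}=e^{-rG}.
\]
This is the first inequality.

For the second, let
\[
D(x)=1-\tau x+(1+bx)e^{-\eps n^\star}-(1+bx)e^{-\eps x}.
\]
Then $D(0)=e^{-\eps n^\star}$, $D(1)=(1+b)e^{-\eps n^\star}$ and $D(n^\star)=0$. Lemma~\ref{lem:shape} gives $\psi(x)\ge e^{-\eps x}-e^{-\eps n^\star}$ on $[1,n^\star]$, and the same lower bound holds trivially for $e^{-\eps x}$. \qed

\section{Proof of Proposition~\ref{prop:ball}}
Let $\alpha=1-\beta$, fix $P\in\mathcal B_\beta(\hat P)$, and put
\[
\mu=\frac{\min\{P,\hat P\}}{1-\TV(P\|\hat P)}.
\]
This is a distribution of full support with $\alpha\mu\le\min\{P,\hat P\}$. In particular, $P\in\mathcal N_\alpha(\mu)$. Every $P'\in\mathcal N_\alpha(\mu)$ satisfies $\min\{P',\hat P\}\ge\alpha\mu$, and hence $\TV(P'\|\hat P)\le\beta$. So $\mathcal N_\alpha(\mu)\subseteq\mathcal B_\beta(\hat P)$, and every component has leakage capacity at most $\eps$ on $\mathcal N_\alpha(\mu)$. Lemmas~\ref{lem:reduction} and~\ref{lem:variational} now bound the leakage of every outcome under $P$ by $L_n(\eps,\alpha)$.

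For sharpness, take the kernels of Appendix~\ref{app:variational} and the center $\hat P=\alpha U+\beta\delta_1$. Since $1\notin S_i$, every $P\in\mathcal B_\beta(\hat P)$ satisfies \eqref{eq:mass}. For large $N$, these kernels therefore leak at most $\eps$ on the ball. The ball also contains the prior $\alpha U+\beta\delta_2$, under which the leakage of their composition can be made to approach $L_n(\eps,\alpha)$. \qed

\end{document}
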